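\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\BB{\mathbb B}
\def\ZZ{\mathbb Z}
\def\bx{\mathbf{x}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\MP}{MP}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tree-width and the Complexity of Cubic Binary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic binary optimization is easy on graphs of small tree-width, and hard on graphs of large tree-width, which contain large grids. We show that this picture changes at degree three. A hypergraph of bounded rank with $m$ hyperedges and tree-width $t$ always encodes every quadratic problem of size about $t^2/m$, and there are cubic hypergraphs with these parameters on which variable elimination takes only $m^{O(1+t^2/m)}$ time. Up to logarithmic factors in the exponent, this determines the smallest possible extension complexity of the multilinear polytope. In particular, tree-width of order $\sqrt m$ is compatible with polynomial solvability, which answers a question of Del Pia and Khajavirad.

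Our main construction shows that grids are not the only cause of hardness either. We build cubic hypergraphs on which optimization is strongly NP-hard and the extension complexity is $2^{\Omega(m^{1/8})}$, although every restriction that is quadratic, or in which each variable occurs a bounded number of times, has tree-width $O(\log^2 m)$.
\end{abstract}

\section{Introduction}

Let $\BB=\{0,1\}$, let $V$ be a finite set of variables, and let $\cH\subseteq 2^V$ be a hypergraph. For $H\subseteq V$ and $\bx\in\BB^V$ we write $y_H(\bx)=\prod_{v\in H}x_v$. \emph{Binary polynomial optimization} (BPO) on $\cH$ is the problem
\[
\max_{\bx\in\BB^V}~\sum_{H\in\cH}c_H\,y_H(\bx),
\]
where the coefficients $c_H\in\ZZ$ are the input. Linear terms are always allowed, so $\cH$ contains all singletons. We put $m=|\cH|$. The \emph{rank} of $\cH$ is the largest size of a hyperedge. Its \emph{tree-width} $\tw(\cH)$ is that of its co-occurrence graph, in which two variables are adjacent if they lie in a common hyperedge.

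The vectors $(y_H(\bx)\mid H\in\cH)$ are the \emph{signatures} of $\cH$, and their convex hull is the \emph{multilinear polytope} $\MP(\cH)$. We write $\xc(\cH)$ for its extension complexity, the least number of inequalities in a linear system that projects onto it. A graph is viewed as a hypergraph of rank two.

The basic structural question about BPO is which hypergraphs make it tractable. Positive answers are known for bounded tree-width \cite{CHJ}, for $\beta$-acyclic hypergraphs \cite{DD}, for bounded incidence tree-width \cite{CDD}, and for hypergraphs with narrow decision diagrams \cite{CC}. Boros \cite{Boros} derived several tractable cases from a single variable elimination scheme, whose cost depends on the number of signatures met in each step.

For quadratic problems there is a converse. Every efficiently constructible sequence of graphs of polynomially large tree-width is intractable \cite{CSH,FMP,DK}, and the extension complexity is exponential in a power of the tree-width \cite{AFHMS}. The proofs use a grid minor, so the hardness is already present in a subgraph of bounded degree. Del Pia and Khajavirad \cite{DK} extended the converse to bounded rank when every pair inside a hyperedge is itself a hyperedge, or when one may choose which variables to complement in the monomials. They left open whether large tree-width suffices for a given family of monomials; see the end of \cite[Section 2.1]{DK}.

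\subsection{Our Contributions}

Our first result determines how much hardness tree-width forces in bounded rank. The relevant quantity is $t^2/m$, where $t$ is the tree-width. Theorem \ref{t-easy} gives cubic hypergraphs on which the elimination scheme of \cite{Boros} takes $m^{O(1+t^2/m)}$ time and yields an extended formulation of that size. Theorem \ref{t-lower} shows that this exponent is optimal up to logarithmic factors. Thus the question of \cite{DK} has a negative answer for $t=O(\sqrt m)$ and a positive one for $t\ge m^{1/2+\varepsilon}$. The examples adapt graphs of Pohoata \cite{Pohoata} and Davies \cite{Davies}. The lower bound is a short deduction from a separator theorem of Korhonen and Lokshtanov \cite{KL}.

This suggests a corrected criterion. A \emph{restriction} of $\cH$ is a hypergraph
\[
\{H\cap U\mid H\in\cH'\},\qquad U\subseteq V,\quad \cH'\subseteq\cH .
\]
Restrictions describe the problems obtained by fixing variables and dropping monomials. The \emph{sparse width} $\sigma(\cH)$ is the largest tree-width of a restriction in which every variable lies in at most three hyperedges. It measures the grid-like subproblems of $\cH$, and it accounts for the hardness in Theorem \ref{t-lower}. One might therefore expect BPO of bounded rank to be solvable in time $2^{(\sigma+\log m)^{O(1)}}$, as it is in rank two.

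Our main result, Theorem \ref{t-main}, shows that this fails by an exponential margin. We construct cubic hypergraphs with $O(n^8)$ hyperedges that encode every quadratic problem in $n$ variables and have sparse width $O(\log^2 n)$. Moreover, each of their restrictions splits into parts of at most half its size after $O(\log^2 n)$ variables are set to zero.

The closest earlier work concerns independent sets. Bonnet and Chang \cite{BC} proved NP-hardness for graphs that exclude a grid as an induced minor, and Czy\.zewska et al.\ \cite{CMPR} showed that these graphs have balanced separators dominated by few vertices. We borrow from \cite{BC} the layout in rows and two-sided columns. There the two sides of a column form a large complete bipartite graph, which the incidence graph of a bounded rank hypergraph cannot contain. Our new ingredient is a recursive \emph{gate} of rank three and polynomial size that takes its place. The device of letting a vertex of one path touch many other paths also appears in the layered wheels of \cite{ST}.

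We do not obtain a full classification of the tractable cubic hypergraphs. Our results show that neither tree-width nor sparse width provides one.

\section{Signatures and simulations}

\subsection{Variable elimination}

For a hypergraph $\cT$, let $\cT^u$ be the family of all unions of its members, including $\emptyset$. Fix an order $v_1,v_2,\dots$ of $V$, put $\cH_1=\cH$, and define
\[
\cT_k=\{H\setminus\{v_k\}\mid v_k\in H\in\cH_k\},\qquad
\cH_{k+1}=\{H\in\cH_k\mid v_k\notin H\}\cup\cT_k^u .
\]
We call the order \emph{$K$-bounded} if $|\cT_k^u|\le K$ for all $k$.

Boros \cite[Section 2]{Boros} proved that maximizing a polynomial on $\cH_k$ over $x_{v_k}$ gives a polynomial on $\cH_{k+1}$, computable in time polynomial in $|\cT_k^u|$ and the input size. Each polynomial obtained in this way takes only values of the original objective. By M\"obius inversion its coefficients are thus at most $2^{|V|}\sum|c_H|$ in absolute value. Hence, given a $K$-bounded order, BPO is solvable in time polynomial in $K$ and the input size. The usual gluing of local distributions gives a polyhedral counterpart.

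\begin{lemma}\label{l-ef}
If $\cH$ has a $K$-bounded order, then $\xc(\cH)\le 2K|V|$.
\end{lemma}

\begin{proof}
Introduce unknowns $y_H$ for $H\in\bigcup_k\cH_k$, with $y_\emptyset=1$, and unknowns $\lambda_k(W,b)\ge0$ for $W\in\cT_k^u$ and $b\in\BB$. Impose
\begin{align*}
y_T&=\sum_{W\supseteq T}\big(\lambda_k(W,0)+\lambda_k(W,1)\big)&&\text{for }T\in\cT_k^u,\\
y_{T\cup\{v_k\}}&=\sum_{W\supseteq T}\lambda_k(W,1)&&\text{for }T\in\cT_k .
\end{align*}
Let $W_k(\bx)$ be the largest member of $\cT_k^u$ on which $\bx$ equals one. The signature of $\bx$ extends to a solution by letting $\lambda_k$ be the indicator of $(W_k(\bx),x_{v_k})$.

Conversely, take a solution. By downward induction on $k$ we find a random binary vector on $v_k,v_{k+1},\dots$ such that $y_H(\bx)$ has expectation $y_H$ for all $H\in\cH_k$. Given such a vector for $k+1$, we have $\Pr(W_k(\bx)\supseteq T)=y_T$ for all $T\in\cT_k^u$. The first group of equations is triangular, so $\Pr(W_k(\bx)=W)=\lambda_k(W,0)+\lambda_k(W,1)$. When $W_k(\bx)=W$, choose $x_{v_k}=b$ with probability proportional to $\lambda_k(W,b)$. The second group of equations gives the claim for $k$. For $k=1$ we obtain $(y_H\mid H\in\cH)\in\MP(\cH)$.
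\end{proof}

\subsection{Simulating quadratic problems}

A \emph{penalty} on $\cH$ is an integer combination $\Phi$ of $1$ and the monomials $y_H$, $H\in\cH$, that is nonnegative on $\BB^V$.

\begin{definition}
The hypergraph $\cH$ \emph{simulates} a graph $F$ if there are a penalty $\Phi$ and hyperedges $H_v$, $v\in V(F)$, and $H_{uv}$, $uv\in E(F)$, with the following property. As $\bx$ ranges over the zeros of $\Phi$, the vector $(y_{H_v}(\bx),y_{H_{uv}}(\bx))$ ranges exactly over the vectors $(\xi_v,\xi_u\xi_v)$ with $\xi\in\BB^{V(F)}$.
\end{definition}

\begin{lemma}\label{l-sim}
If $\cH$ simulates $F$, then $\xc(\cH)\ge\xc(F)$. Given the simulation, BPO on $F$ reduces in polynomial time to BPO on $\cH$.
\end{lemma}

\begin{proof}
The equation $\Phi=0$ defines a face of $\MP(\cH)$ that projects onto $\MP(F)$. For the reduction, move the coefficients to the hyperedges $H_v$ and $H_{uv}$ and subtract $(2Z+1)\Phi$, where $Z$ is the sum of their absolute values. Every maximizer is then a zero of $\Phi$.
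\end{proof}

We use two known lower bounds. First, $\xc(K_n)\ge1.5^n$ \cite{KW}. Second, there are graphs $F$ of bounded degree on $O(n)$ vertices whose stable set polytopes have extension complexity $2^{\Omega(n/\log n)}$ \cite{GJW}. The stable set polytope is a face of $\MP(F)$, so the same bound holds for $\xc(F)$.

\section{Hypergraphs of large tree-width}

\subsection{Threaded hypergraphs}

By the existence of cubic expanders, there is a constant $0<\varepsilon_0\le1/4$ and, for each $k\ge2$, a connected graph $F_k$ with $k$ nodes and maximum degree at most three, such that deleting at most $\varepsilon_0k$ nodes always leaves a component with at least $3k/4$ nodes.

Let $s\ge1$. For each node $v$ of $F_k$ take a \emph{line} of variables $u_{v,1},\dots,u_{v,s}$. For an edge $vv'$ write
\[
(h_1,\dots,h_{2s})=(u_{v,s},\dots,u_{v,1},u_{v',1},\dots,u_{v',s}).
\]
A \emph{thread} of this edge consists of new variables $p_0,\dots,p_{2s}$ and the hyperedges $\{p_{j-1},p_j,h_j\}$, $1\le j\le2s$. Let $\cH(k,s)$ have $s$ threads for each edge, together with all singletons. It has rank three and $O(ks^2)$ hyperedges.

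\begin{lemma}\label{l-order}
The hypergraph $\cH(k,s)$ has a $2(s+1)^k$-bounded order.
\end{lemma}

\begin{proof}
Let $\cI$ be the family of intervals of single lines, and let $\cJ$ be the family of unions of initial segments of lines. Every interval of a sequence $h_1,\dots,h_{2s}$ belongs to $\cI\cup\cJ$.

First eliminate the threads one at a time, each in the order $p_0,p_1,\dots$. We claim that when $p_j$ is reached, every hyperedge containing it is $\{p_j,p_{j+1},h_{j+1}\}$ or has the form $\{p_j\}\cup\{h_i,\dots,h_j\}$ with $i\le j+1$. This holds for $j=0$. If it holds for $j$, then the union closure in this step consists of sets $\{h_i,\dots,h_j\}$ and $\{p_{j+1}\}\cup\{h_i,\dots,h_{j+1}\}$. There are at most $4s+2$ of these, and the claim follows for $j+1$. When all threads are gone, every hyperedge is in $\cI\cup\cJ$.

From now on, always eliminate the last remaining variable $u_{v,j}$ of some line. Removing it from a hyperedge leaves either a set $\{u_{v,i},\dots,u_{v,j-1}\}$ or a member of $\cJ$ that contains all of $u_{v,1},\dots,u_{v,j-1}$. These sets form a union closed subfamily of $\cI\cup\cJ$ with at most $s+(s+1)^{k-1}$ members.
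\end{proof}

\begin{lemma}\label{l-tw}
We have $\tw(\cH(k,s))+1>\varepsilon_0ks/2$.
\end{lemma}

\begin{proof}
Otherwise some set $S$ of at most $\varepsilon_0ks/2$ variables separates the co-occurrence graph into components with at most $ks/2$ line variables each. Call a node $v$ bad if $S$ contains its line, or contains a variable $p_j$ of every thread of some edge at $v$. At most $2|S|/s\le\varepsilon_0k$ nodes are bad, so the other nodes contain a connected set of size at least $3k/4$. Each edge inside this set has an intact thread, which is adjacent to all variables of both lines. Hence the surviving variables of these lines lie in one component. There are at least $3ks/4-|S|>ks/2$ of them, a contradiction.
\end{proof}

\begin{theorem}\label{t-easy}
For all integers $m\ge t\ge2$ there is a hypergraph of rank three with $O(m)$ hyperedges and tree-width at least $t$ that has an explicit $K$-bounded order with $K=m^{O(1+t^2/m)}$. Consequently, its extension complexity is $m^{O(1+t^2/m)}$, and BPO on it is solvable in that time, up to a polynomial in the input size.
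\end{theorem}

\begin{proof}
Take $k=\max\{2,\lceil t^2/m\rceil\}$ and $s=\lceil4t/(\varepsilon_0k)\rceil$. Then $ks^2=O(t^2/k+k)=O(m)$, and Lemmas \ref{l-ef}, \ref{l-order} and \ref{l-tw} apply.
\end{proof}

The families in \cite{DK} are indexed by their exact tree-width. To obtain such a family, take $\cH(2,s)$ with $s\ge2$, and keep only $U=\{h_1,\dots,h_s\}$ and the part $p_0,\dots,p_s$ of each thread. BPO remains polynomially solvable. Contracting the threads gives $K_{s,s}$, so the tree-width is at least $s$. For the reverse inequality, attach to the bag $U$ a bag $U\cup\{p_1\}$ for each thread. To that bag attach $\{h_1,p_0,p_1\}$ and the path of bags $\{h_j,\dots,h_s,p_{j-1},p_j\}$, $2\le j\le s$.

\subsection{A matching lower bound}

An \emph{induced minor model} of a graph $F$ in a graph $I$ assigns disjoint connected vertex sets of $I$ to the nodes of $F$, so that two sets are joined by an edge exactly when their nodes are adjacent.

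\begin{theorem}[\cite{KL}]\label{t-KL}
There is a randomized polynomial time algorithm that, given graphs $I$ and $F$, finds either an induced minor model of $F$ in $I$, or a set of
\[
O\Big(\log|V(I)|\cdot\sqrt{|V(F)|+|E(F)|}\cdot\sqrt{|E(I)|}\Big)
\]
vertices whose deletion leaves components with at most $\frac23|V(I)|$ vertices. \qed
\end{theorem}

\begin{theorem}\label{t-lower}
There is a constant $\varepsilon_1>0$ such that a hypergraph $\cH$ of rank $r$ with $m\ge2$ hyperedges and tree-width $t$ simulates every graph $F$ that has no isolated nodes and at most
\[
\frac{\varepsilon_1t^2}{r^3\,m\log^4m}
\]
edges. The simulation can be found in randomized polynomial time.
\end{theorem}

\begin{proof}
Let $I$ be the bipartite incidence graph of $\cH$. It has at most $2m$ vertices and $rm$ edges, and $t+1\le r(\tw(I)+1)$. Let $q=|E(F)|$, and let $F'$ arise from $F$ by subdividing each edge four times. Apply Theorem \ref{t-KL} to $I$ and $F'$, and then recursively to the components. The recursion has depth $O(\log m)$. If no model were found, the separators along its branches would give $\tw(I)=O(\sqrt{qrm}\log^2m)$, which is impossible for small $\varepsilon_1$.

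So we obtain a model of $F'$. Keep the sets assigned to the nodes of $F$. For each edge $uv$, replace its four sets by the interior of a shortest path through them from the set of $u$ to the set of $v$. Let $W$ consist of all vertices kept. Each path has at least four interior vertices. The second or the third is a hyperedge, which we call $H_{uv}$, and it has exactly two neighbors in $W$. Deleting all $H_{uv}$ from $I[W]$ leaves one component $D_v$ for each node $v$, and $H_{uv}$ has one neighbor in $D_u$ and one in $D_v$. Define the penalty
\[
\Phi=\sum_{z\in V\setminus W}(1-x_z)+\sum_{v\in V(F)}~\sum_{\substack{z,H\in D_v\\ z\in H}}\big(x_z-y_H(\bx)\big).
\]
At a zero of $\Phi$, the variables outside $W$ equal one, and the variables of $D_v$ have a common value $\xi_v$. Conversely, every such assignment is a zero, because each hyperedge in $D_v$ meets $W$ in a nonempty subset of $D_v$. At these points $y_{H_{uv}}=\xi_u\xi_v$. For $H_v$ we take the singleton of any variable in $D_v$.
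\end{proof}

\begin{corollary}\label{c-threshold}
Fix the rank $r\ge3$.
\begin{itemize}
\item[(i)] Every hypergraph with $m$ hyperedges and tree-width $t$ satisfies $\log\xc(\cH)=\Omega(t^2/(m\log^5m))$. There are hypergraphs with $O(m)$ hyperedges and tree-width at least $t$ for which $\log\xc(\cH)=O((1+t^2/m)\log m)$.
\item[(ii)] Let $\varepsilon>0$. Suppose the $k$-th member of a sequence of hypergraphs is computable in time polynomial in $k$, has $m_k\ge k$ hyperedges, and has tree-width at least $m_k^{1/2+\varepsilon}$. Then BPO on this sequence has no polynomial time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On the other hand, there is a polynomially solvable sequence of rank three and tree-width $\Omega(\sqrt{m_k})$.
\end{itemize}
\end{corollary}

\begin{proof}
The positive statements follow from Theorem \ref{t-easy}. For the others, apply Theorem \ref{t-lower} and Lemma \ref{l-sim} to the graphs of \cite{GJW} and to instances of \textsc{Max Cut}.
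\end{proof}

Let us note that the proof of Theorem \ref{t-lower} finds a sparse restriction. Shrink each $D_v$ to a minimal connected set that still contains its neighbors of the hyperedges $H_{uv}$. Then every spanning tree of the graph induced by $D_v$ and these hyperedges has at most $\max\{2,\deg_F(v)\}$ leaves, so no vertex of this graph has larger degree. For $F=F_k$, the restriction defined by $W$ therefore has each variable in at most three hyperedges, and it contains $F_k$ as a minor. Hence $\sigma(\cH)=\Omega(t^2/(m\log^4m))$ in bounded rank.

\section{Hard hypergraphs of small sparse width}

\subsection{Gates}

A \emph{bundle} of height $a$ is a set of $2^a$ \emph{strands} indexed by $\BB^a$. For $a\ge1$, the first bit divides it into a \emph{lower} and an \emph{upper half}, which are bundles of height $a-1$.

The gate $\Gamma(a,b)$ is a hypergraph crossed by an \emph{owner} bundle of height $a$ and a \emph{host} bundle of height $b$. Each strand has two \emph{terminal} variables in the gate, its \emph{entry} and its \emph{exit}. We say that a bundle \emph{passes through} a list of gates if the exit of each strand in one gate is identified with its entry in the next. The definition is by induction on $a+b$.

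The \emph{basic gate} $\Gamma(0,b)$ has one variable $h$ besides its terminals, called a \emph{hub}. Its hyperedges are
\[
\{o,h\},\quad\{h,o'\},\quad\text{and}\quad\{p,p',h\},
\]
where $o,o'$ are the terminals of the owner strand, and $p,p'$ run over the terminals of the host strands. We say that the owner strand \emph{owns} $h$ and that the host strands \emph{touch} $h$.

Let $a\ge1$. A \emph{guard} consists of two copies $G,G'$ of $\Gamma(b,a-1)$. Its owner bundle passes through $G$ and $G'$ as their owner. Its host bundle passes through $G$, and then \emph{backwards} through $G'$, as their host. Thus the host exits of $G$ and $G'$ are identified.

The gate $\Gamma(a,b)$ consists of four copies $G_1,\dots,G_4$ of $\Gamma(a-1,b)$ and two guards $Q_1,Q_2$. Its bundles pass through them as follows, acting as the owner in the underlined places and as the host elsewhere:
\begin{equation}\label{e-gate}
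\begin{array}{rl}
\text{host bundle:}&G_1,~G_2,~G_3,~\underline{Q_1},~G_4,~\underline{Q_2};\\[1mm]
\text{lower half of the owner bundle:}&\underline{G_1},~Q_1,~\underline{G_2},~Q_2,~\underline{G_3};\\[1mm]
\text{upper half of the owner bundle:}&\underline{G_4}.
\end{array}
\end{equation}
The \emph{main hub} of a basic gate is its hub. The main hubs of any other gate are those of $G_1,\dots,G_4$.

By induction, $\Gamma(a,b)$ has at most $8^{a+b}$ hubs. A hub owned by a strand of one bundle is touched only by strands of the other bundle. Every owner strand owns a main hub, and every host strand touches all main hubs.

To each hyperedge $\{o,h\}$ we assign the penalty $(1-x_o-x_h)^2$, and to each hyperedge $\{p,p',h\}$ the penalty $x_p+x_{p'}-2x_px_{p'}x_h$.

\begin{lemma}\label{l-semantics}
The penalties of a gate all vanish if and only if the following hold: the non-hub variables of each strand have a common value, each hub has the complement of the value of the strand owning it, and in at least one of the two bundles all strands have value zero.
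\end{lemma}

\begin{proof}
The penalties vanish exactly when $x_h=1-x_o$ and $x_p=x_{p'}\le x_h$ hold throughout. This gives the first two conditions. If an owner strand has value one, then it owns a main hub of value zero, and so all host strands have value zero. Conversely, if one bundle is zero, then its own inequalities hold trivially, and all hubs touched by the other bundle equal one.
\end{proof}

\subsection{The construction}

Let $n=2^d$ with $d\ge1$, and identify $\BB^d$ with $\{1,\dots,n\}$. The hypergraph $\cH^*_n$ has $n$ \emph{columns}. Each column consists of four copies $G_1,\dots,G_4$ of $\Gamma(d,d)$, crossed by two bundles:
\begin{equation}\label{e-column}
\alpha:~\underline{G_1},~G_3,~G_4,~\underline{G_2};\qquad\qquad
\beta:~\underline{G_3},~G_1,~G_2,~\underline{G_4}.
\end{equation}
There are further variables $z_{i,j}$ for $1\le i\le n$ and $0\le j\le n$. Let $\alpha_{ij},\beta_{ij}$ be the first variables of the two strands with index $i$ in column $j$, and let $\alpha'_{ij},\beta'_{ij}$ be their last variables. We add as hyperedges all pairs within $\{z_{i,j-1},\alpha_{ij},\beta_{ij}\}$, all pairs within $\{z_{i,j},\alpha'_{ij},\beta'_{ij}\}$, and all singletons.

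There are at most $4n\cdot8^{2d}=4n^7$ hubs, and each basic gate has at most $n+2$ hyperedges. Hence $|\cH^*_n|=O(n^8)$.

\begin{lemma}\label{l-complete}
The hypergraph $\cH^*_n$ simulates $K_n$, with a penalty whose coefficients are polynomially bounded and computable in polynomial time.
\end{lemma}

\begin{proof}
We denote variables and their values by the same letters. Let $\Phi$ be the sum of all gate penalties and the squared residuals of the equations
\begin{gather*}
z_{i,j-1}=\alpha_{ij}+\beta_{ij},\qquad z_{i,j}=\alpha'_{ij}+\beta'_{ij}\qquad(i\ne j),\\
z_{j,j-1}=\alpha_{jj},\qquad z_{j,j-1}=1-\beta_{jj},\qquad z_{j,j}=\alpha'_{jj}.
\end{gather*}
This is a penalty on $\cH^*_n$. At a zero of $\Phi$, Lemma \ref{l-semantics} gives $\alpha_{ij}=\alpha'_{ij}$ and $\beta_{ij}=\beta'_{ij}$. So $z_{i,j}=\xi_i$ does not depend on $j$.

If $\xi_j=1$, then $\alpha_{jj}=1$. Hence the bundle $\beta$ of column $j$ is zero, and $\alpha_{ij}=\xi_i$ for all $i$. If $\xi_j=0$, then $\beta_{jj}=1$. Hence the bundle $\alpha$ is zero, and $\beta_{ij}=\xi_i$ for $i\ne j$. In both cases $\alpha_{ij}=\xi_i\xi_j$. Conversely, by Lemma \ref{l-semantics} these values define a zero of $\Phi$ for every $\xi\in\BB^n$.
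\end{proof}

To study restrictions we use the following graphs. Declare each hub \emph{kept} or \emph{dropped}. In the resulting \emph{switched graph}, a kept hub is adjacent to all terminals of its basic gate. A dropped hub is deleted, and each of its hyperedges $\{p,p',h\}$ is replaced by the edge $pp'$. The triangles at the variables $z_{i,j}$ stay. A gate is \emph{open} if one of its main hubs is kept, and \emph{closed} otherwise.

We will show that every switched graph has tree-width $O(d^2)$. The danger is that host strands join different owner strands in many columns and so form a grid. By \eqref{e-gate}, a host strand can reach $G_4$ from the rest of the gate only through a guard with an open gate, and such a guard pinches the whole lower half of the owner bundle to a few vertices. The gates $G_1,G_2,G_3$ disconnect the guards from the owner terminals when the lower half is not in use, which keeps the pinches small. The next subsection gives these notions a precise form.

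\subsection{Regular blocks}

Put
\[
\kappa=10d+1,\qquad\gamma=12\kappa,\qquad w=20\gamma(d+1)+10 .
\]
A \emph{decomposition} is a tree decomposition whose bags have at most $w$ vertices. A graph $R$ \emph{hangs on} a set $P$ if it has a decomposition with a bag containing $P\cap V(R)$.

A \emph{block} of height $a$ is a graph with $2^{a+1}$ distinct terminals, an entry and an exit for each index in $\BB^a$, together with a set $P$ of \emph{ports}. Ports are not terminals, and need not be vertices of the block. All port sets below have at most $\gamma(d+1)$ elements. A \emph{stop} is a block in which every vertex is a terminal or a port, and every edge joins a terminal to a port.

\begin{definition}\label{d-regular}
We define regular blocks and chains together, by induction on the height.

A \emph{chain} with port set $P$ is a nonempty sequence of regular blocks of the same height with port set $P$, such that the exits of each block are the entries of the next, and the blocks share no other vertices outside $P$.

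A block of height $0$ is \emph{regular} if it hangs on the set of its ports and terminals. In this case we put $P^+=P$.

A block of height $a\ge1$ is \emph{regular} if there is a set $P^+$, obtained from $P$ by adding at most $\gamma$ non-terminal vertices of the block, such that the block is the union of three graphs that are disjoint outside $P^+$:
\begin{itemize}
\item a graph hanging on $P^+$,
\item a \emph{lower chain} with port set $P^+$, from the entries to the exits of the lower half,
\item an \emph{upper chain} with port set $P^+$, from the entries to the exits of the upper half.
\end{itemize}
We require that if the lower chain contains no stop, then the upper chain contains no vertex of $P^+$. We call $P^+$ the \emph{extended port set}.
\end{definition}

A chain can be \emph{cut} at a stop. The \emph{front} consists of the earlier blocks and the edges at the entries of the stop. The \emph{rear} consists of the edges at its exits and the later blocks. The two parts share only ports, and we regard each as a chain by adding isolated terminals. Conversely, a front and a rear can be \emph{joined} into a chain that contains a stop.

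\begin{lemma}\label{l-basic}
\begin{itemize}
\item[(a)] A regular block stays regular if we exchange its entries and exits, or if we add or remove ports that are not vertices of the block.
\item[(b)] Stops are regular. So is the block that consists of one edge from each entry to the corresponding exit.
\item[(c)] Let $L$ be a chain with port set $P$, whose blocks have extended port sets with union $Q$, where $|Q|\le\gamma$. Let $R$ hang on $P$ and meet $L$ only in $P$. Then $L\cup R$ is a regular block with any subset of $P$ as its port set, and with extended port set contained in $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow by induction on the height, with $P^+=P$ in (b).

For (c) in height $0$, take a path with one bag for each block, consisting of $P$, the first entry of $L$ and the two terminals of the block. Attach the decompositions of the blocks and of $R$. The last bag contains $P$ and both terminals of $L$.

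In positive height, concatenate the lower chains of the blocks, and also their upper chains, with port set $Q$. The union of $R$ and the hanging graphs of the blocks hangs on $Q$, since we can join their decompositions by the bag $Q$. If the new lower chain has no stop, then none of the old ones has, so the new upper chain avoids $Q$.
\end{proof}

For the induction we need chains with varying ports, and a little branching. An \emph{arm} is a sequence of regular blocks $L_1,\dots,L_\ell$, joined as in a chain, but with port sets $P_1,\dots,P_\ell$ that may differ. The blocks share only ports and identified terminals. For every port $v$, the indices $i$ with $v\in P_i$ must form an interval, and $v$ must belong to no block outside this interval. The \emph{end ports} of the arm are those in $P_1\cup P_\ell$.

A \emph{network} consists of at most five arms of the same height, placed on the edges of a tree. Arms that meet at a node of the tree have the same terminals at that end, index by index. Any other vertex or port common to two arms must be an end port of both.

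\begin{lemma}\label{l-network}
Consider a network of height $a\le d$ whose port sets have at most $\gamma(d+1-a)$ elements each, and regard all ports as vertices. The network has a decomposition in which a \emph{root bag} contains all end ports, and each of the sets $P_i$ and $P_i\cup P_{i+1}$ of each arm lies in some bag.

In particular, a chain of height at most $d$ with at most $\gamma$ ports hangs on its port set.
\end{lemma}

\begin{proof}
We use induction on $a$. Let $a=0$. For each arm take a path of bags, where the $i$-th bag consists of $P_1\cup P_i\cup P_{i+1}$, the entry of $L_1$ and the terminals of $L_i$; here $P_{\ell+1}=\emptyset$. Attach to it the decomposition of $L_i$. Join the last bags of these paths to a root bag that consists of all end ports and end terminals. All new bags have at most $10\gamma(d+1)+10\le w$ elements.

Let $a\ge1$. The sets $P_i^+$ have at most $\gamma(d+2-a)$ elements. They again have the interval property, since $P_i^+\setminus P_i$ is private to $L_i$. In each arm, \emph{mark} the indices $i_1<\dots<i_q$ of the blocks whose lower chains contain a stop, and choose one stop in each of them. We form the following networks of height $a-1$.

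\emph{Lower networks.} Concatenate the lower chains along each arm and cut at the chosen stops. Each piece between two consecutive cuts is a network with one arm, which we call \emph{inner}. The remaining pieces are joined at the nodes of the tree into \emph{outer} networks. As we started from a tree, an outer network uses at most one piece of each arm. By the interval property, a port that occurs both in a piece and outside it is an end port of that piece.

\emph{The upper network.} Concatenate the upper chains along each arm. Give the blocks that come from $L_i$ the port set $P^+_{i_s}$, where $i_s$ is the last marked index not exceeding $i$. Use $P^+_{i_1}$ if $i<i_1$, and use $\emptyset$ if no index of the arm is marked. This is allowed by Lemma \ref{l-basic}(a), because the upper chain of an unmarked block contains no port at all. The interval property is preserved. If a port of a marked block lies in $P_1\cup P_\ell$, then it lies in $P^+_{i_1}\cup P^+_{i_q}$, which is the new set of end ports. So we have a network.

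Apply the induction hypothesis to all these networks. The decomposition of the upper network has a bag containing $P^+_{i_s}\cup P^+_{i_{s+1}}$ for each arm and each $s<q$. Attach to this bag the root bag of the inner network between $i_s$ and $i_{s+1}$. That network shares only vertices of $P^+_{i_s}\cup P^+_{i_{s+1}}$ with the others.

Next create a new root bag $B$, the union over all arms of
\[
P_1^+\cup P_\ell^+\cup P^+_{i_1}\cup P^+_{i_q},
\]
where the last two sets are omitted if $q=0$. Then $|B|\le20\gamma(d+1)\le w$. Attach to $B$ the root bags of the upper network and of the outer networks. By the interval property, a vertex shared by two of these networks is an end port of both, and all their end ports lie in $B$. Thus the bags containing any given vertex form a subtree.

Each of the sets $P_i^+$ and $P_i^+\cup P_{i+1}^+$ lies in a bag of some lower network. Finally, attach the hanging graph of each $L_i$ at a bag containing $P_i^+$.
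\end{proof}

\subsection{Switched gates}

\begin{lemma}\label{l-gate}
Let $a,b\le d$, and consider a switched graph of $\Gamma(a,b)$. There is a set $X$ of at most $5(a+b)+1$ kept hubs such that this graph is the union of a chain $M$ along the host bundle and a regular block $C$ along the owner bundle. Both have port set $X$, they are disjoint outside $X$, and the extended port set of $C$ has at most $6\kappa$ elements. Moreover:
\begin{itemize}
\item[(i)] If the gate is closed, then $X=\emptyset$ and $C$ is a stop without edges.
\item[(ii)] If the gate is open, then $M$ has a distinguished stop whose front contains only one vertex $\mu$ of $X$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $a+b$, and apply Lemma \ref{l-basic}(a) without mention. Let $a=0$. If the hub is dropped, then $M$ is a matching and $C$ has no edges. If the hub is kept, then $M$ and $C$ are stops with the hub as their only port. So let $a\ge1$.

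\medskip
\emph{Guards.} We first claim that a switched guard is the union of a chain $A$ along its owner bundle and a chain $D$ along its host bundle. They have a common port set $Z$ and are disjoint outside $Z$. The extended port sets of the blocks of $A$ have at most $\gamma$ elements altogether. Furthermore, according to the number of open gates in the guard, we have:
\begin{itemize}
\item[(G0)] $Z=\emptyset$, and $A$ consists of stops without edges;
\item[(G1)] $|Z|\le5(a+b-1)+1$, and both $A$ and $D$ contain a stop;
\item[(G2)] $|Z|=2$, and $D$ contains a stop.
\end{itemize}
Let $X,M,C$ and $X',M',C'$ be given by induction for the two gates. In the first two cases, let $A$ be $C$ followed by $C'$, let $D$ be $M$ followed by the reverse of $M'$, and put $Z=X\cup X'$.

In the third case, cut the latter chain at its two distinguished stops. Since the second gate is traversed backwards, the two outer parts are the fronts of $M$ and $M'$. Join them to form $D$, and let $Z=\{\mu,\mu'\}$. The middle part hangs on $X\cup X'$ by Lemma \ref{l-network}. By Lemma \ref{l-basic}(c), its union with $C$ and $C'$ is a regular block $A$ with port set $Z$, and the extended port set has at most $12\kappa=\gamma$ elements. This proves the claim.

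\medskip
Now let $X_i,M_i,C_i$ belong to $G_i$, and let $Z_i,A_i,D_i$ belong to $Q_i$. By \eqref{e-gate}, the switched gate is the union of three chains
\begin{equation}\label{e-three}
M_1M_2M_3A_1M_4A_2,\qquad C_1D_1C_2D_2C_3,\qquad C_4 .
\end{equation}
They have the port set $Y=X_1\cup\dots\cup X_4\cup Z_1\cup Z_2$, they are disjoint outside $Y$, and $|Y|\le6\kappa$.

\medskip
\emph{Case 1: $G_1,G_2,G_3$ are closed.} Then $C_1,C_2,C_3$ have no edges, so $D_i$ is attached to the rest of the graph only through $Z_i$. It hangs on $Z_i$ by Lemma \ref{l-network}. By Lemma \ref{l-basic}(c), $A_i\cup D_i$ is a regular block without ports. Let $M$ be the first chain in \eqref{e-three} with these blocks in place of $A_1$ and $A_2$, and put $X=X_4$.

The terminals of the lower half of the owner bundle are isolated, so they form a stop. Let $C$ have this stop as its lower chain, $C_4$ as its upper chain, and $X$ as its extended port set. Properties (i) and (ii) are inherited from $G_4$.

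\medskip
In the remaining cases the gate is open. Let $G_f$ be the first open gate among $G_1,G_2,G_3$, and let $\mu\in X_f$ be given by (ii). Cut the first chain in \eqref{e-three} at the distinguished stop of $M_f$, and call the front $M^-$. Since the earlier gates are closed, $\mu$ is the only vertex of $Y$ in $M^-$.

\medskip
\emph{Case 2: both guards are of type} (G0). Cut the first chain also at a stop of $A_1$ and at the last stop of $A_2$. The rear of this last cut consists of isolated exits. Join it to $M^-$ to form $M$, and put $X=\{\mu\}$.

The part between $A_1$ and $A_2$ hangs on $X_4$. By Lemma \ref{l-basic}(c), its union with $C_4$ is a regular block without ports. We take this block as the upper chain of $C$, and the second chain in \eqref{e-three} as the lower chain. The part between the stop of $M_f$ and $A_1$ hangs on $X_1\cup X_2\cup X_3$, and we take it as the hanging graph. The upper chain avoids $X_1\cup X_2\cup X_3$, so $C$ is regular with this extended port set.

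\medskip
\emph{Case 3: some guard is of type} (G1) \emph{or} (G2). Among the six parts of the first chain in \eqref{e-three}, consider the last one that comes from an open gate $G_i$ or from a guard of type (G0) or (G1). It is $M_f$ or a later part. Cut at a stop of this part, using the distinguished one if the part is some $M_i$. Join the rear of this cut to $M^-$ to form $M$.

Let $X$ consist of $\mu$, the ports of this last part, and the ports of all later parts. A later part comes from a closed gate and has no ports, or comes from a guard of type (G2) and has two. Therefore
\[
|X|\le1+\big(5(a+b-1)+1\big)+4=5(a+b)+1 ,
\]
and $M$ contains no vertex of $Y\setminus X$.

The portion between the two cuts, which is empty if they coincide, hangs on $Y$ by Lemma \ref{l-network}. Let $C$ consist of this hanging graph and the last two chains in \eqref{e-three}. The lower chain contains a stop, because $D_1$ or $D_2$ does. So $C$ is regular with extended port set $Y$.

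\medskip
In Cases 2 and 3, the stop created by the join has front $M^-$, which gives (ii).
\end{proof}

\begin{lemma}\label{l-switched}
Every switched graph of $\cH^*_n$ has a tree decomposition with bags of size at most $5w=O(\log^2n)$.
\end{lemma}

\begin{proof}
Contract each $z_{i,j}$ with its at most four neighbors. These sets are disjoint, so it suffices to find a decomposition of the contracted graph.

By \eqref{e-column} and Lemma \ref{l-gate}, column $j$ is the union of the chains $C_1M_3M_4C_2$ and $C_3M_1M_2C_4$. They now have the same entries and the same exits. Apart from these, they share only vertices of their port set $Y_j=X_1\cup\dots\cup X_4$, and $|Y_j|\le4\kappa$.

If $G_3$ and $G_4$ are closed, then $C_3$ and $C_4$ have no edges. The column then consists of the first chain and the graph $M_1M_2$, which hangs on $Y_j$ and meets the rest only there. The situation is symmetric if $G_1$ and $G_2$ are closed. Call these columns \emph{simple}, and set their hanging graphs aside. In every other column both chains contain a stop, and we cut both.

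Consider two consecutive non-simple columns $j<j'$. Between their cuts lie the two rears from column $j$, the concatenation of the simple columns in between (if any), and the two fronts from column $j'$. These form a network with at most five arms. The parts before the first cut and after the last cut are networks as well, and so is the whole graph if all columns are simple.

Lemma \ref{l-network} decomposes each of these networks. Two consecutive ones share only vertices of one set $Y_j$, which lies in both root bags. Join the root bags in a path, and attach each graph set aside at a bag containing its set $Y_j$.
\end{proof}

\subsection{Consequences}

\begin{theorem}\label{t-main}
For every $n=2^d\ge2$ one can construct in polynomial time a hypergraph $\cH^*_n$ of rank three with $m=O(n^8)$ hyperedges, such that BPO on these hypergraphs is strongly NP-hard and
\[
\xc(\cH^*_n)\ge1.5^n=2^{\Omega(m^{1/8})}.
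\]
At the same time, every restriction $\cG$ of $\cH^*_n$ to a set $U$ of variables has the following properties.
\begin{itemize}
\item[(a)] If $\cG$ has rank at most two, then $\tw(\cG)=O(\log^2n)$.
\item[(b)] If every variable lies in at most $\Delta$ hyperedges of $\cG$, then $\tw(\cG)=O(\Delta\log^2n)$. In particular, $\sigma(\cH^*_n)=O(\log^2n)$.
\item[(c)] Setting a suitable set of $O(\log^2n)$ variables to zero splits $\cG$ into components with at most $|U|/2$ variables each.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{l-sim} and \ref{l-complete}, \textsc{Max Cut} on at most $n$ nodes reduces to BPO on $\cH^*_n$ with polynomially bounded coefficients. The same lemmas give $\xc(\cH^*_n)\ge\xc(K_n)\ge1.5^n$.

Given $\cG$, keep exactly the hubs in $U$, and consider the switched graph. A hyperedge of $\cG$ that contains a hub consists of this hub and at most two of its neighbors. Every other hyperedge with at least two elements is an edge of the switched graph. Thus (a) follows from Lemma \ref{l-switched}.

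For (b), add to each bag that contains a hub the at most $2\Delta$ variables that occur with this hub in $\cG$. They are adjacent to the hub, so we still have a tree decomposition, and it now covers all hyperedges of $\cG$.

For (c), take a bag whose deletion leaves at most $|U|/2$ elements of $U$ in each component of the switched graph, and set its variables in $U$ to zero. A surviving hyperedge of $\cG$ avoids the bag and is connected in the switched graph. Hence it lies in a single component.
\end{proof}

\begin{corollary}
Already in rank three, there is no bound of the form $\log\xc(\cH)\le\sigma(\cH)^{O(1)}m^{o(1)}$. Unless every problem in $\mathrm{NP}$ has a quasi-polynomial time algorithm, cubic BPO cannot be solved in time $2^{(\sigma+\log m)^{O(1)}}$ times a polynomial in the input size. \qed
\end{corollary}

Let us remark finally that we do not know whether $O(\log^2n)$ can be replaced by a constant in Theorem \ref{t-main}(b) while the size of the hypergraphs stays polynomial in $n$.

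\end{document}
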